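\documentclass{llncs}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}

\begin{document}
\title{A short proof of the product formula for polling models with retrials and constant glue periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a cyclic polling model with Poisson arrivals and exponential retrials, in which customers
can enter a queue only during a glue period of constant positive length before the server's visit.
For total load below one and switchover times with finite means, Abidini, Boxma and Resing expressed
the steady-state generating function of the numbers of customers at the start of a cycle as an infinite product.
We give a self-contained proof of their theorem, including the existence and uniqueness of the steady state.
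One scalar inequality and the Borel--Cantelli lemma take the place of the mean matrix, its eigenvalue analysis
and the limit theorem for multi-type branching processes.
\\
{\bf Keywords: polling model, retrials, glue periods, infinite product}
\end{abstract}

\numberwithin{equation}{section}

\section{Introduction}

In a retrial queue, a customer who cannot be admitted waits in an orbit and tries again later; see Falin and
Templeton \cite{Falin}. In a polling model, one server attends to several queues in turn; see Takagi \cite{Takagi}.
Abidini, Boxma and Resing \cite{ABR} combined the two features in a model of an optical switch. Each visit of the
server to a queue is preceded by a {\em glue period}, and the customers served are exactly those who arrive or
retry at that queue during this period. Their main result, Theorem 3 of \cite{ABR}, represents the
steady-state generating function at the start of a cycle as an infinite product when the total load $\rho$ is below one.

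The proof in \cite{ABR} follows Resing \cite{Resing} in viewing the model as a multi-type branching process
with immigration. It sets up the mean offspring matrix, computes the mean number of immigrants, and tests a second
matrix against the vector of mean service times. It then refers to Section 5 of \cite{Resing} to deduce that the first
matrix has maximal eigenvalue below one, and to the limit theorem of Quine \cite{Quine} for the conclusion.

Related work also takes the spectral route. In \cite{ADR} the mean matrix of the present model is factorized,
and the eigenvalue criterion is again taken from \cite{Resing}. In \cite{BIKM} a product formula for L\'evy input
is obtained from a limit theorem under a spectral radius condition. Sz\H{u}cs \cite{Szucs} proves general ergodic theorems for
subcritical multi-type processes with immigration, using Perron--Frobenius theory; to apply them here one would still
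have to verify subcriticality. For ergodicity results on polling models without retrials, see also Altman, Konstantopoulos and Liu \cite{AKL}.

Our contribution is a proof that needs neither matrices nor results on branching processes. It rests on two observations
about the offspring generating function $h$ of one cycle.
(i) Only the iterates of $h$ at the origin have to be estimated.
(ii) These iterates increase, and therefore the order of the visits can be ignored and all probabilities of retrying in
a glue period can be replaced by the smallest one. What remains is an inequality for a single number, just as for one queue.

Observation (i) is classical: iterates at the origin are extinction probabilities \cite{Athreya}, and splitting a
population according to the time of immigration is standard (see Mode \cite{Mode}, and its use in \cite{Szucs}).
The recursion over one cycle, which we derive again below, is due to \cite{ABR}, following \cite{Resing}.
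The simplification comes from (ii). The closest idea known to us is in the analysis of globally gated polling by Boxma, Levy and
Yechiali \cite{BLY}. There all gates close simultaneously, so that the iteration is scalar from the outset and contracts by a factor $\rho$.

Section~\ref{sec:one} previews the argument for one queue. Section~\ref{sec:N}, which does not depend on it, contains the
theorem and its complete proof for every $N\geq 1$. Section~\ref{sec:concl} concludes.

\section{The single-queue case}
\label{sec:one}

Take one queue with arrival rate $\lambda$, retrial rate $\nu>0$, glue period $G>0$, service time $B$ and vacation time $S$.
Suppose that $\rho:=\lambda\E B<1$ and $\E S<\infty$, and put $p:=1-{\rm e}^{-\nu G}$ and $\beta(z):=\E[{\rm e}^{-\lambda(1-z)B}]$.
One cycle replaces each customer in orbit by a group with generating function $f$, and adds a group of immigrants with generating function $K$, where
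\[
f(z)=p\beta(z)+(1-p)z,\qquad K(z)=\E[{\rm e}^{-\lambda(1-z)S}]\,{\rm e}^{-\lambda(1-\beta(z))G}.
\]
For $0\leq z\leq 1$, the inequality ${\rm e}^{-t}\geq 1-t$ gives $1-\beta(z)\leq\rho(1-z)$. With $\theta:=1-p(1-\rho)<1$ it follows that
\[
1-f(z)\leq\theta(1-z),\qquad 1-K(z)\leq\lambda(G+\E S)(1-z).
\]
The $m$th iterate of $f$ thus satisfies $1-K(f^{(m)}(0))\leq\lambda(G+\E S)\theta^m$. The left-hand side is the probability that the
immigrants of a given cycle, or their descendants, are still present $m$ cycles later. These probabilities are summable, so only finitely many past cycles
contribute to the present population. We now carry out this argument for $N$ queues, with $\sum_j\lambda_j(1-z_j)$ in the role of $\lambda(1-z)$.

\section{Queue length analysis for the $N$-queue case}
\label{sec:N}

\subsection{Model description}

A server visits $Q_1,\dots,Q_N$ cyclically. Type-$i$ customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$ and have
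i.i.d.\ service times distributed as $B_i$. A cycle has $N$ stages. Stage $i$ consists of a glue period of constant length
$G_i>0$, a visit to $Q_i$, and a switchover time distributed as $S_i$. A type-$i$ customer who arrives or retries during this glue period
joins $Q_i$, is served in the visit that follows, and leaves. The visit ends when these services are completed.
After an arrival or retrial at any other time, the customer stays in orbit for an exponential time with rate $\nu_i>0$ and then retries.
The arrival streams and all service, switchover and retrial times are mutually independent.

Let $X_n$, $n=0,1,\dots$, be the vector of the numbers of customers of each type at the start of cycle $n$, that is, at the start of a glue period of $Q_1$.
All these customers are in orbit. We write
\[
\lambda:=\sum_i\lambda_i,\qquad \rho:=\sum_i\lambda_i\E B_i,\qquad T:=\sum_i(G_i+S_i),\qquad
p_i:=1-{\rm e}^{-\nu_iG_i},\qquad p:=\min_i p_i>0.
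\]
Inequalities between vectors are coordinatewise, and $z^x:=\prod_j z_j^{x_j}$, with $0^0=1$. The arguments of probability generating
functions (PGFs) satisfy $|z_j|\leq 1$ for all $j$.

\subsection{Queue length analysis at embedded time points}

Define
\begin{gather*}
L(z):=\sum_j\lambda_j(1-z_j),\qquad \beta_i(z):=\E[{\rm e}^{-B_iL(z)}],\qquad \sigma_i(z):=\E[{\rm e}^{-S_iL(z)}],\\
f_i(z):=p_i\beta_i(z)+(1-p_i)z_i.
\end{gather*}
Thus $\beta_i$ and $\sigma_i$ are the PGFs of the arrivals during $B_i$ and $S_i$. For $i=N,N-1,\dots,1$ in turn, put
\begin{equation}
z^{[i]}:=(z_1,\dots,z_i,h_{i+1}(z),\dots,h_N(z)),\qquad h_i(z):=f_i(z^{[i]}).
\label{eq:h}
\end{equation}
Here $z^{[N]}=z$, and we set $z^{[0]}:=h(z):=(h_1(z),\dots,h_N(z))$. Let $h^{(m)}$ be the $m$th iterate of $h$, with $h^{(0)}(z)=z$, and let
\begin{align}
D_i(z)&:=\sum_{j<i}\lambda_j(1-z_j)+\lambda_i\bigl(1-\beta_i(z^{[i]})\bigr)+\sum_{j>i}\lambda_j(1-h_j(z)),
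\label{eq:D}\\
K(z)&:=\prod_{i=1}^N\sigma_i(z^{[i]})\,{\rm e}^{-G_iD_i(z)}.
\label{eq:K}
\end{align}
These are the functions $h$ and $K$ of \cite{ABR}. Products, mixtures and compositions of PGFs are PGFs, and
${\rm e}^{-G_iD_i(z)}$ is the Poisson PGF ${\rm e}^{-G_iL(\cdot)}$ composed with a vector of PGFs. Hence $h_1,\dots,h_N$ and $K$ are PGFs.

Suppose that stage $i$ starts with population $x$, and let $X'$ be the population at its end. By memorylessness, each of the $x_i$
type-$i$ customers independently retries during the glue period with probability $p_i$, and is then replaced by the arrivals during its service.
Each new type-$i$ arrival in the glue period is replaced in the same way. All other customers, old or new, remain. So, whatever the earlier history,
\[
\E[w^{X'}\mid x]=\sigma_i(w)\,
\exp\Bigl\{-G_i\Bigl(\lambda_i(1-\beta_i(w))+\sum_{j\neq i}\lambda_j(1-w_j)\Bigr)\Bigr\}\,
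f_i(w)^{x_i}\prod_{j\neq i}w_j^{x_j}.
\]
At $w=z^{[i]}$ the right-hand side equals $\sigma_i(z^{[i]})\,{\rm e}^{-G_iD_i(z)}\,(z^{[i-1]})^x$. Conditioning successively on the starts of
stages $N,\dots,1$ shows that $(X_n)$ is a Markov chain with
\begin{equation}
\E[z^{X_{n+1}}\mid X_n]=K(z)\,h(z)^{X_n},
\label{eq:cycle}
\end{equation}
and hence
\begin{equation}
\E[z^{X_n}]=\E\bigl[h^{(n)}(z)^{X_0}\bigr]\prod_{m=0}^{n-1}K(h^{(m)}(z)).
\label{eq:iter}
\end{equation}

The following theorem contains Theorem 3 of \cite{ABR} and, for $N=1$, Theorem 1 of \cite{ABR}. Positivity of the parameters and
finiteness of the $\E S_i$ are implicit there.

\begin{theorem}
\label{thm:main}
Let $\lambda_i,\nu_i,G_i>0$ and $\E S_i<\infty$ for all $i$. If $\rho<1$, then $(X_n)$ has a unique stationary distribution, and
converges to it in total variation from every initial distribution. Its PGF is
\begin{equation}
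X(z)=\prod_{m=0}^{\infty}K(h^{(m)}(z)),
\label{eq:product}
\end{equation}
where the product converges uniformly on $|z_1|,\dots,|z_N|\leq 1$.
\end{theorem}

\noindent
{\bf Proof.}
Put $\theta:=1-p(1-\rho)\in(0,1)$. We first show that, for all $m\geq 0$,
\[
\text{(i)}\quad L(h^{(m)}(0))\leq\lambda\theta^m,
\qquad\qquad
\text{(ii)}\quad 1-K(h^{(m)}(0))\leq\lambda\theta^m\,\E T.
\]
Fix $z=h^{(m)}(0)$. The map $h$ is nondecreasing from $[0,1]^N$ to itself, so $h(z)=h^{(m)}(h(0))\geq z$. Since
$h_i(z)-z_i=p_i(\beta_i(z^{[i]})-z_i)$ by \eqref{eq:h}, we have for every $i$
\begin{equation}
z^{[i]}\geq z\qquad\text{and}\qquad\beta_i(z^{[i]})\geq z_i.
\label{eq:mono}
\end{equation}

\noindent
Ad (i): The second inequality in \eqref{eq:mono} lets us replace $p_i$ by $p$, and the first lets us replace $z^{[i]}$ by $z$.
Using also ${\rm e}^{-t}\geq 1-t$, we get
\[
h_i(z)-z_i\;\geq\;p\bigl(\beta_i(z^{[i]})-z_i\bigr)\;\geq\;p\bigl(\beta_i(z)-z_i\bigr)\;\geq\;p\bigl(1-z_i-L(z)\,\E B_i\bigr).
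\]
Multiplying by $\lambda_i$ and summing over $i$ gives
\begin{equation}
L(z)-L(h(z))\geq p(1-\rho)L(z).
\label{eq:key}
\end{equation}
Thus $L(h^{(m+1)}(0))\leq\theta L(h^{(m)}(0))$, and (i) follows from $L(0)=\lambda$.

\medskip
\noindent
Ad (ii): By \eqref{eq:mono}, $\sigma_i(z^{[i]})\geq\sigma_i(z)$ and $D_i(z)\leq L(z)$. Therefore
\begin{equation}
K(z)\geq\E[{\rm e}^{-TL(z)}]\geq 1-L(z)\,\E T,
\label{eq:Kbound}
\end{equation}
and (ii) follows from (i).

\medskip
Now take independent random vectors $U_m$ and $W_n$, $m,n\geq 0$, whose PGFs are $K(h^{(m)}(\cdot))$ and $\E[h^{(n)}(\cdot)^{X_0}]$, respectively.
By \eqref{eq:iter}, $X_n$ is distributed as $W_n+U_0+\dots+U_{n-1}$.
Statement (ii) says that $\Prob(U_m\neq 0)\leq\lambda\theta^m\E T$, so $X_\infty:=\sum_{m\geq0}U_m$ is almost surely finite by the Borel--Cantelli lemma.
Statement (i) gives $h^{(n)}(0)\to(1,\dots,1)$, so $\Prob(W_n=0)=\E[h^{(n)}(0)^{X_0}]\to 1$ by bounded convergence. Hence
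\begin{equation}
\sup_A\bigl|\Prob(X_n\in A)-\Prob(X_\infty\in A)\bigr|\;\leq\;\Prob(W_n\neq 0)+\sum_{m\geq n}\Prob(U_m\neq 0)\;\longrightarrow\;0.
\label{eq:tv}
\end{equation}
Since $|z^x|\leq 1$, the PGFs converge uniformly as well. For $X_0=0$ they are the partial products in \eqref{eq:product}, so this product is the PGF of $X_\infty$.
It satisfies $X(z)=K(z)X(h(z))$, so the law of $X_\infty$ is stationary by \eqref{eq:cycle}. Applying \eqref{eq:tv} to any stationary
initial distribution proves uniqueness.
\qed

\begin{remark}
The restriction to the iterates at the origin matters, because \eqref{eq:key} can fail elsewhere in $[0,1]^N$. Take $N=2$, $\E B_2>0$ and $z=(0,1)$, and let
$\nu_1\downarrow 0$. Then $L(h(z))$ tends to $L(z)+\lambda_2p_2(1-\beta_2(z))$, which exceeds $L(z)$.
\end{remark}

\begin{remark}
The proof gives explicit error bounds. On $[0,1]^N$ we have $1-z^x\leq\sum_jx_j(1-z_j)\leq L(z)\max_j(x_j/\lambda_j)$.
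For $X_0=x$, the distance in \eqref{eq:tv} is therefore at most
\[
\Bigl(\max_j\frac{x_j}{\lambda_j}+\frac{\E T}{p(1-\rho)}\Bigr)\lambda\theta^n.
\]
Taking $x=0$ shows that the first $n$ factors of \eqref{eq:product} give $X(z)$ up to an error of at most $2\lambda\theta^n\E T/(p(1-\rho))$.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}, the condition $\E S_i<\infty$ can be weakened to $\E\log(1+S_i)<\infty$, in line with the logarithmic conditions known
for branching processes with immigration (see, e.g., \cite{Szucs}). Indeed, it was used only to make $\sum_m\Prob(U_m\neq 0)$ finite, and (i) together with the first
inequality in \eqref{eq:Kbound} gives
\[
\sum_{m\geq0}\Prob(U_m\neq 0)\;\leq\;\E\sum_{m\geq0}\min(1,\lambda T\theta^m)\;\leq\;1+\frac{\E\log^+(\lambda T)}{\log(1/\theta)}+\frac{1}{1-\theta}.
\]
For the last step, split the sum at the first $m$ with $\lambda T\theta^m\leq 1$.
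\end{remark}

\section{Conclusions and suggestions for future research}
\label{sec:concl}

For constant glue periods and $\rho<1$, we have reduced the product formula of \cite{ABR} to the scalar inequality \eqref{eq:key}.
Its contraction factor $\theta$ is that of a single queue which carries the whole load and has the smallest of the probabilities $p_i$.

We do not claim that $\theta$ is optimal for $N>1$, and one could look for an equally simple bound that reflects the order of the visits.
Glue periods of random length, studied in \cite{ABKKR}, are not covered. The retrials of different customers are then dependent through the
common length of the glue period, so the form \eqref{eq:cycle} is lost.

\begin{thebibliography}{99}

\bibitem{ABKKR}
M.A. Abidini, O.J. Boxma, B. Kim, J. Kim and J.A.C. Resing (2016).
Performance analysis of polling systems with retrials and glue periods. arXiv:1610.05960.

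\bibitem{ABR}
M.A. Abidini, O.J. Boxma and J.A.C. Resing (2015).
Analysis and optimization of vacation and polling models with retrials. arXiv:1501.05563.

\bibitem{ADR}
M.A. Abidini, J.L. Dorsman and J.A.C. Resing (2017).
Heavy traffic analysis of a polling model with retrials and glue periods. arXiv:1707.03876.

\bibitem{AKL}
E. Altman, P. Konstantopoulos and Z. Liu (1992).
Stability, monotonicity and invariant quantities in general polling systems. {\em Queueing Systems} {\bf 11}, 35--57.

\bibitem{Athreya}
K.B. Athreya and P.E. Ney (1972). {\em Branching Processes}. Springer, Berlin.

\bibitem{BIKM}
O.J. Boxma, J. Ivanovs, K.M. Kosi\'nski and M. Mandjes (2011).
L\'evy-driven polling systems and continuous-state branching processes. {\em Stochastic Systems} {\bf 1}, 411--436.

\bibitem{BLY}
O.J. Boxma, H. Levy and U. Yechiali (1992).
Cyclic reservation schemes for efficient operation of multiple-queue single-server systems.
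{\em Annals of Operations Research} {\bf 35}, 187--208.

\bibitem{Falin}
G.I. Falin and J.G.C. Templeton (1997). {\em Retrial Queues}. Chapman and Hall, London.

\bibitem{Mode}
C.J. Mode (1971). {\em Multitype Branching Processes: Theory and Applications}. American Elsevier, New York.

\bibitem{Quine}
M.P. Quine (1970). The multi-type Galton--Watson process with immigration. {\em Journal of Applied Probability} {\bf 7}, 411--422.

\bibitem{Resing}
J.A.C. Resing (1993). Polling systems and multitype branching processes. {\em Queueing Systems} {\bf 13}, 409--426.

\bibitem{Szucs}
G. Sz\H{u}cs (2014). Ergodic properties of subcritical multitype Galton--Watson processes. arXiv:1402.5539.

\bibitem{Takagi}
H. Takagi (1986). {\em Analysis of Polling Systems}. MIT Press, Cambridge, MA.

\end{thebibliography}

\end{document}
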